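# A reweighted surrogate to the Poincaré loss, with optimal exponent, for nonlinear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based nonlinear dimension reduction selects a feature map by minimizing a non-convex loss $\mathcal J$ derived from Poincaré inequalities. For one polynomial feature of degree $\ell+1$, and under a concavity assumption on the input law, Nouy and Pasco compute a feature whose loss is at most of order $(\inf\mathcal J)^{1/(1+2\ell)}$. We raise this exponent to $1/2$, for any input law and any $K$-dimensional space of features. Our method reweights their surrogate iteratively and ends with a Gaussian draw. For normalized gradients, the expected loss is at most $\sqrt{6K\inf\mathcal J}$ up to a prescribed tolerance, and three draws used together reach $6K\inf\mathcal J$. No polynomial-time method achieves an exponent above $1/2$ with one feature unless $\mathrm{NP}=\mathrm{RP}$, even for cubic features and a uniform law on a box. For $m$ features, we improve the coordinate-wise exponent from $1/(1+2\ell m)$ to $1/2$, and we show that a global guarantee is NP-hard to obtain for $m=2$.

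## 1 Introduction

Let $u:\mathbb R^d\to\mathbb R$ be continuously differentiable and let $X$ be a random input. We look for an approximation of $u(X)$ of the form $f(g(X))$, where the feature map $g:\mathbb R^d\to\mathbb R^m$ has few components. When gradients of $u$ are available, $g$ can be selected by minimizing
$$
\mathcal J(g):=\mathbb E\big[\|\Pi^\perp_{\nabla g(X)}\nabla u(X)\|^2\big].\tag{1.1}
$$
Here $\nabla g(x)\in\mathbb R^{d\times m}$, the norm is Euclidean, and $\Pi_M^\perp$ projects orthogonally onto the orthogonal complement of the columns of $M$. Under Poincaré inequalities on the level sets of $g$, this loss bounds the mean squared error of the best $f$ up to a constant [1].

For linear features, minimizing $\mathcal J$ is the eigenvalue problem of the active subspace method [4]. For features $g=G^T\Phi$ built on a nonlinear dictionary $\Phi:\mathbb R^d\to\mathbb R^K$, the loss is an average of generalized Rayleigh quotients. Bigoni, Marzouk, Prieur and Zahm [1] treat it by a local quasi-Newton method. Semidefinite hierarchies for sums of rational functions [11] converge to the global minimum, but come with no polynomial bound on the cost.

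Nouy and Pasco [14] obtained a global guarantee at low cost. For $m=1$ they replace $\mathcal J$ by the quadratic surrogate
$$
\mathcal L_1(g):=\mathbb E\big[\|\nabla u(X)\|^2\,\|\Pi^\perp_{\nabla u(X)}\nabla g(X)\|^2\big].
$$
For polynomials of degree at most $\ell+1$ and a uniform law on a convex body, they prove that its normalized minimizer $g^*$ satisfies $\mathcal J(g^*)\lesssim(\inf\mathcal J)^{1/(1+2\ell)}$. They also treat $s$-concave laws, with the same or a weaker rate. When one feature among $m$ is optimized, their exponent is $1/(1+2\ell m)$. Their later work on parametrized families [15] gives a one-sided bound with this same exponent. We know of no better guarantee.

**Contributions.** Let $\mathcal J^*$ be the infimum of $\mathcal J$ over single features from the dictionary, and normalize $\mathbb E\|\nabla u(X)\|^2\le1$. Our main result, Theorem 4.1, provides random features $\hat g_1,\hat g_2,\hat g_3$ such that
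$$
\mathbb E\,\mathcal J(\hat g_1)\le\sqrt{6K\mathcal J^*},\qquad \mathbb E\,\mathcal J\big((\hat g_1,\hat g_2,\hat g_3)\big)\le 6K\mathcal J^*,\tag{1.2}
$$
up to a tolerance that vanishes as the number of iterations grows. No concavity, polynomial structure or deviation inequality is required. Under the assumptions of [14], the number of iterations is logarithmic in the inverse tolerance. Working with $N$ samples of a bounded gradient adds $O(\sqrt{K/N})$ to the first bound.

We then show that the exponent $1/2$ is optimal among polynomial-time methods, unless $\mathrm{NP}=\mathrm{RP}$. For multiple features we obtain the exponent $1/2$ for each coordinate. We also prove that it is NP-hard to detect whether two quadratic features achieve zero loss.

Several ingredients have known origins. Reweighting by a previous denominator goes back to Sanathanan and Koerner [16]. Our weight is a Christoffel-type function [3], and it normalizes the data as in Tyler's estimator [17] and in robust subspace recovery [9]. The matrix update and its determinant argument are adapted from rescaling algorithms for conic feasibility [5, 10]. Gaussian rounding is standard for semidefinite relaxations [13]. Our reductions rest on the classical difficulty of finding a low-rank matrix in a linear family [2].

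Section 2 fixes the setting and recalls the bounds of [14]. Section 3 introduces the new surrogate and the algorithm. Sections 4 and 5 treat one and several features. The longer proofs are in the appendices.

## 2 The Poincaré loss and its quadratic surrogate

### 2.1 Setting

Fix $\Phi\in\mathcal C^1(\mathbb R^d,\mathbb R^K)$ and a symmetric positive definite $R\in\mathbb R^{K\times K}$. We work with
$$
\mathcal G_m:=\{G^T\Phi:\ G\in\mathbb R^{K\times m},\ G^TRG=I_m\},\qquad \mathcal J^*:=\inf_{\mathcal G_1}\mathcal J .
$$
These are the classes on which the surrogates of [14] reduce to eigenvalue problems. Since $\mathcal J(G^T\Phi)$ depends only on the column span of $G$, normalizing a feature map does not change its loss. We use the convention $\Pi_0^\perp=I_d$.

**Assumption 2.1.** We have $\mathbb E\|\nabla u(X)\|^2<\infty$, and $\nabla\Phi(X)\neq0$ almost surely.

The second condition holds, for instance, when the dictionary contains a non-constant affine function.

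### 2.2 Known bounds and their limit

A function $h$ satisfies a Remez inequality with constants $(k,A_h)$ if $\sup_J|h|\le(A_h|J|/|I|)^k\sup_I|h|$ for every segment $J$ and every measurable $I\subset J$. The next lemma combines [14, Propositions 3.2 and 3.4], which rest on [6]. We use it only to count iterations.

**Lemma 2.2 ([6, 14]).** Let $h\ge0$ be nonzero and satisfy a Remez inequality with constants $(k,A_h)$. Let the law of $X$ be absolutely continuous and $s$-concave with $s>-1/k$. Then
$$
\mathbb P\big(h(X)<\alpha\,\mathbb E h(X)\big)\le C_0\,\alpha^{1/k}\quad\text{for all }\alpha>0,\tag{2.1}
$$
where $C_0$ depends only on $s,k,A_h$. For a log-concave law and a polynomial $h$ of degree at most $k$, one can take $C_0=48k$.

The main result of [14, Section 4.1] assumes that the functions $\|\nabla g\|^2$, $g\in\mathcal G_1$, satisfy these hypotheses with common constants. It also assumes
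$$
\big\|\,\|\nabla u(X)\|^2\big\|_{L^{p_u}}\le1,\qquad 1<p_u\le\infty,\qquad p^{-1}:=1-p_u^{-1}.\tag{2.2}
$$
It bounds $\mathcal J(g^*)$ by a power of $\mathcal J^*$ whose exponent is at best $1/(1+pk)$. Consider in particular a uniform law on a convex body, $\|\nabla u\|\le1$, polynomials of degree at most $\ell+1\ge2$, and $R=\mathbb E[\nabla\Phi^T\nabla\Phi]$. The bound is then
$$
\mathcal J(g^*)\le\Gamma:=4\big(256\,d\min\{3\ell,d\}\big)^{\frac{2\ell}{1+2\ell}}(\mathcal J^*)^{\frac1{1+2\ell}}.\tag{2.3}
$$

An example in [14] shows that the comparison between $\mathcal J$ and $\mathcal L_1$ deteriorates with the degree. The following variant shows that the minimizer $g^*$ itself is affected, so that an exponent independent of $\ell$ requires a different method.

**Proposition 2.3.** Let $X$ be uniform on $(0,1)^2$, let $\Phi(x)=(x_1^{\ell+1}/(\ell+1),\,x_2)$ with $\ell\ge1$, and let $R=\mathbb E[\nabla\Phi^T\nabla\Phi]$. For $0<a\le1/4$ and $u(x)=(x_1+ax_2)/\sqrt{1+a^2}$,
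$$
\mathcal J^*\le a^2\qquad\text{and}\qquad\mathcal J(g^*)\ge a^{1/\ell}/8 .
$$

*Proof.* See Appendix A. ∎

## 3 Reweighting and rounding

To cover one and several features together, we consider a random pair $(v,B)\in\mathbb R^d\times\mathbb R^{d\times K}$ with $U:=\mathbb E\|v\|^2<\infty$ and $B\ne0$ almost surely. For a matrix $G$ with $K$ rows, let
$$
J(G):=\mathbb E\|\Pi_{BG}^\perp v\|^2 .
$$
The choice $(v,B)=(\nabla u(X),\nabla\Phi(X))$ gives $J(G)=\mathcal J(G^T\Phi)$.

Set $A:=\|v\|\,\Pi_v^\perp B$. The identity underlying [14] is
$$
\|AG\|^2=\|BG\|^2\,\|\Pi^\perp_{BG}v\|^2,\qquad G\in\mathbb R^K.\tag{3.1}
$$
Indeed, both sides equal $\|v\|^2\|BG\|^2-\langle v,BG\rangle^2$.

### 3.1 A surrogate defined on ellipsoids

The surrogate $\mathcal L_1=\mathbb E\|AG\|^2$ omits the division by $\|BG\|^2$. We divide instead by an upper bound on $\|BG\|^2$ that holds on a whole ellipsoid. For $P\succ0$, write $\|G\|_P^2:=G^TPG$ and define
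$$
\kappa_P:=\operatorname{tr}(BP^{-1}B^T),\qquad H(P):=\mathbb E\Big[\frac{A^TA}{\kappa_P}\Big],\qquad \mathcal S(P):=\operatorname{tr}\big(P^{-1}H(P)\big).
$$
We have $\kappa_P>0$ almost surely. The Cauchy–Schwarz inequality gives
$$
\|BG\|^2\le\kappa_P\|G\|_P^2,\tag{3.2}
$$
so that $A^TA/\kappa_P\preceq\|v\|^2P$ and $H(P)$ is well defined.

**Lemma 3.1.** For all $P\succ0$ and $G\in\mathbb R^K$, we have $G^TH(P)G\le J(G)\,\|G\|_P^2$.

*Proof.* Divide (3.1) by $\kappa_P$, apply (3.2) and take expectations. ∎

In particular, the smallest generalized eigenvalue of $(H(P),P)$ is a computable lower bound on $\inf J$. In the other direction, a small value of $\mathcal S(P)$ can be converted into good features.

**Proposition 3.2 (Rounding).** Let $P\succ0$ and let $\hat G_1,\hat G_2,\hat G_3$ be independent with law $\mathcal N(0,P^{-1})$. Then
$$
\mathbb E\,J(\hat G_1)\le\sqrt{3U\mathcal S(P)},\qquad \mathbb E\,J\big((\hat G_1,\hat G_2,\hat G_3)\big)\le3\,\mathcal S(P).
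$$

*Proof.* See Appendix B.1. ∎

Small values of $\|B\hat G_1\|$ are controlled here by the law of $\hat G_1$, which we choose. This is why the law of $X$ and the degree of the features play no role.

### 3.2 Decreasing the surrogate

**Algorithm 1.** *Input:* $R\succ0$ and a number of iterations $T$.

1. Set $P_0:=R$.
2. For $t=0,\dots,T-1$, compute $H_t:=H(P_t)$ and $S_t:=\mathcal S(P_t)$. Leave the loop if $S_t=0$. Otherwise set
$$P_{t+1}:=P_t+H_t/S_t .$$
3. Let $\hat P$ be an iterate with the smallest computed $S_t$.
4. Return independent draws $\hat G_1,\hat G_2,\hat G_3$ from $\mathcal N(0,\hat P^{-1})$.

Each update at least doubles the determinant. By Lemma 3.1, it barely increases the norm of a vector whose loss is much smaller than $S_t$. These two facts force some $S_t$ to be small.

**Proposition 3.3.** Let $\|G^\circ\|_R=1$, let $r>0$, and set $\bar J:=\sup\{J(G):\|G-G^\circ\|_R\le r\}$. If $T\ge4K\log_2(1+r^{-2})$, then
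$$
\mathcal S(\hat P)\le2K\bar J .
$$
This remains true if each $P_{t+1}$ is any symmetric matrix with $\tilde P\preceq P_{t+1}\preceq(1+\frac1{100K})\tilde P$, where $\tilde P:=P_t+H_t/S_t$.

*Proof.* After a linear change of coordinates, $R=I_K$. We may assume that $S:=\min_tS_t>0$.

The matrix $P_t^{-1/2}H_tP_t^{-1/2}/S_t$ is positive semi-definite with trace one. Hence $\det P_{t+1}\ge2\det P_t$, and
$$
\lambda_{\max}(P_T)\ge2^{T/K}.
$$

If $\|G-G^\circ\|\le r$, Lemma 3.1 gives $\|G\|^2_{P_{t+1}}\le(1+\frac1{100K})(1+\bar J/S)\|G\|_{P_t}^2$. Therefore
$$
\|G\|_{P_T}^2\le\Lambda\|G\|^2,\qquad\Lambda:=\exp\Big(\frac{T\bar J}S+\frac T{100K}\Big).
$$
For any unit vector $e$, the parallelogram law now yields
$$
2r^2\|e\|_{P_T}^2\le\|G^\circ+re\|_{P_T}^2+\|G^\circ-re\|_{P_T}^2\le2\Lambda(1+r^2).
$$
Thus $2^{T/K}\le\Lambda(1+r^{-2})\le\Lambda\,2^{T/(4K)}$. Taking logarithms gives $K\bar J/S\ge\frac34\ln2-\frac1{100}>\frac12$. ∎

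It remains to compare $\bar J$ with $J(G^\circ)$. Define
$$
\omega_{G^\circ}(r):=\mathbb E\Big[\|v\|^2\min\Big\{1,\frac{r^2\kappa_R}{\|BG^\circ\|^2}\Big\}\mathbf 1_{BG^\circ\ne0}\Big].
$$

**Lemma 3.4.** With the notation of Proposition 3.3, the following statements hold.

(i) We have $\sqrt{\bar J}\le\sqrt{J(G^\circ)}+\sqrt{\omega_{G^\circ}(r)}$, and $\omega_{G^\circ}(r)\to0$ as $r\to0$.

(ii) Assume that $R=\mathbb E[B^TB]$, that $v$ satisfies the moment bound (2.2), and that $\mathbb P(\|BG^\circ\|^2<\alpha)\le C_0\alpha^{1/k}$ for all $\alpha>0$. Then for $\delta\in(0,1)$ we have $\omega_{G^\circ}(r_\delta)\le\delta$, where $r_\delta^{-2}:=2K(2C_0)^k\delta^{-p(k+1)}$.

*Proof.* See Appendix B.2. ∎

The number of iterations associated with $r_\delta$ is
$$
T_\delta:=\Big\lceil4K\log_2\big(1+2K(2C_0)^k\delta^{-p(k+1)}\big)\Big\rceil.\tag{3.3}
$$

## 4 Learning a single feature

We run Algorithm 1 with $(v,B)=(\nabla u(X),\nabla\Phi(X))$ and set $\hat g_i:=\hat G_i^T\Phi/\|\hat G_i\|_R\in\mathcal G_1$.

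### 4.1 Suboptimality

**Theorem 4.1.** Let Assumption 2.1 hold and let $U=\mathbb E\|\nabla u(X)\|^2$. For every $g^\circ=(G^\circ)^T\Phi\in\mathcal G_1$, every $r>0$ and every $T\ge4K\log_2(1+r^{-2})$,
$$
\begin{aligned}
\mathbb E\,\mathcal J(\hat g_1)&\le\sqrt{6KU}\,\Big(\sqrt{\mathcal J(g^\circ)}+\sqrt{\omega_{G^\circ}(r)}\Big),\\
\mathbb E\,\mathcal J\big((\hat g_1,\hat g_2,\hat g_3)\big)&\le6K\,\Big(\sqrt{\mathcal J(g^\circ)}+\sqrt{\omega_{G^\circ}(r)}\Big)^2 .
\end{aligned}\tag{4.1}
$$
Consequently,
$$
\limsup_{T\to\infty}\mathbb E\,\mathcal J(\hat g_1)\le\sqrt{6KU\mathcal J^*},\qquad\limsup_{T\to\infty}\mathbb E\,\mathcal J\big((\hat g_1,\hat g_2,\hat g_3)\big)\le6K\mathcal J^* .
$$

*Proof.* Proposition 3.3 and Lemma 3.4(i) give $\mathcal S(\hat P)\le2K\big(\sqrt{\mathcal J(g^\circ)}+\sqrt{\omega_{G^\circ}(r)}\big)^2$. Proposition 3.2 then gives (4.1). For the last claim, let $T\to\infty$, then $r\to0$, and take the infimum over $g^\circ$. ∎

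Under the assumptions of [14], Lemma 2.2 makes the number of iterations explicit.

**Corollary 4.2.** Let $R=\mathbb E[\nabla\Phi(X)^T\nabla\Phi(X)]$ be finite and positive definite. Assume (2.2), and assume that $h=\|\nabla g\|^2$ satisfies (2.1) for every $g\in\mathcal G_1$. Then for $\delta\in(0,1)$ and $T\ge T_\delta$,
$$
\mathbb E\,\mathcal J(\hat g_1)\le\sqrt{6K}\big(\sqrt{\mathcal J^*}+\sqrt\delta\big),\qquad\mathbb E\,\mathcal J\big((\hat g_1,\hat g_2,\hat g_3)\big)\le6K\big(\sqrt{\mathcal J^*}+\sqrt\delta\big)^2 .
$$
For a log-concave density, $\|\nabla u\|\le1$ and polynomials of degree at most $\ell+1\ge2$, we have $T_\delta=O\big(K\log K+K\ell\log(2\ell/\delta)\big)$.

*Proof.* Apply (4.1) with $r=r_\delta$, use Lemma 3.4(ii), and take the infimum over $g^\circ$. In the last case, $p=1$, $k=2\ell$ and $C_0=96\ell$. ∎

The parameters $k$, $p$ and $s$, which determine the exponent in [14], now affect only the number of iterations.

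The factor $\sqrt K$ does not offset the gain over (2.3). In that setting $K\le(d+1)^{\ell+1}\le(2d)^{2\ell}$, so $6K\le(256d)^{2\ell}$ and
$$
\sqrt{6K\mathcal J^*}\le(\Gamma/4)^{\ell+1/2}.
$$
Since $\mathcal J\le1$ there, the new bound is smaller whenever (2.3) is informative.

For $s\le0$, the constants in [14] do not depend on the dimension, and those bounds can be preferable when $K$ is large. Keeping the better of $g^*$ and $\hat g_1$ gives a feature that satisfies both guarantees.

### 4.2 Learning from samples

Since Theorem 4.1 needs no density, it applies directly to the empirical law of a training sample.

**Proposition 4.3.** In the setting of Corollary 4.2, assume that $\|\nabla u(X)\|\le1$ and take $p=1$. Run Algorithm 1 from the same $R$, with $T\ge T_\delta$, replacing expectations by averages over $N$ independent copies of $X$. Then
$$
\mathbb E\,\mathcal J(\hat g_1)\le\sqrt{6K}\big(\sqrt{\mathcal J^*}+\sqrt\delta\big)+C\sqrt{K/N},
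$$
where $C$ is an absolute constant. Once the gradients are evaluated, the cost is $O\big(T(NdK^2+K^3)\big)$ arithmetic operations.

*Proof.* See Appendix C.1. ∎

### 4.3 Sharpness of the exponent

An additive accuracy $\varepsilon$ is thus reached at a cost polynomial in $d$, $K$ and $1/\varepsilon$. No method of such cost improves the exponent, even within the setting of (2.3).

**Theorem 4.4.** Fix $\beta>1/2$ and $a\ge0$. An input consists of a box in $\mathbb R^d$ with rational vertices, $K$ linearly independent cubic forms with rational coefficients, and a rational $\varepsilon>0$. Let $X$ be uniform on the box and let $u$ be the first coordinate function. Suppose that a randomized algorithm, running in time polynomial in the input size and in $1/\varepsilon$, returns a nonzero $\hat g$ in the span of these forms such that
$$
\mathbb E\,\mathcal J(\hat g)\le(dK)^a(\mathcal J^*)^\beta+\varepsilon .
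$$
Then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* See Appendices C.2 and C.3. ∎

**Remark 4.5 (Finite precision).** On these inputs, the method of Proposition 4.3 needs only polynomially many bits, for three reasons.

- Since $H_t/S_t\preceq P_t$, we have $R\preceq P_t\preceq3^tR$. The tolerance in Proposition 3.3 then allows all iterates to be rounded to a fixed grid.
- By Lemma 3.4, an error of $R$-norm at most $r_\delta$ in the normalized output increases $\sqrt{\mathcal J}$ by at most $\sqrt\delta$.
- On a line parallel to an axis, the integrand of $\mathcal J$ lies in $[0,1]$ and is rational of bounded degree outside boundedly many points. Its variation is therefore bounded. Sampling from a uniform grid with $M$ points per axis changes $\mathcal J$ by $O(d/M)$, uniformly in $g$.

## 5 Learning multiple features

### 5.1 Coordinate-wise suboptimality

Let $m\ge2$, $g=G^T\Phi\in\mathcal G_m$ and $1\le j\le m$. Write $g_{-j}$ for the components other than $g_j$, and let $\mathcal G^{(j)}_{m,g}:=\{h\in\mathcal G_m:h_{-j}=g_{-j}\}$.

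The bound of [14, Section 5.1] on this set has exponent $1/(1+2\ell m)$. It also involves a lower bound on moments of Gram determinants, whose control is left open there. We avoid that quantity by normalizing with the Gram determinant itself.

Assume that $\nabla g(X)$ has rank $m$ almost surely. With all gradients evaluated at $X$, set
$$
v:=\Pi^\perp_{\nabla g_{-j}}\nabla u,\qquad B_0:=\det(\nabla g_{-j}^T\nabla g_{-j})^{1/2}\;\Pi^\perp_{\nabla g_{-j}}\nabla\Phi .
$$
Let $\mathcal Z:=\{F\in\mathbb R^K:B_0F=0\text{ almost surely}\}$. Let the columns of $Q$ form a basis of the $R$-orthogonal complement of $\mathcal Z$, and put $B:=B_0Q$.

**Proposition 5.1.** Let $X$ have a log-concave density, let $\Phi$ be polynomial of degree at most $\ell+1\ge2$, and let $\|\nabla u(X)\|\le1$. Run Algorithm 1 on $(v,B)$ from the matrix $\mathbb E[B^TB]$, with $T\ge T_\delta$, where $p=1$, $k=2\ell m$ and $C_0=96\ell m$ in (3.3). Let $\hat h$ be obtained from $g$ by replacing $g_j$ with $(Q\hat G_1)^T\Phi/\|Q\hat G_1\|_R$. Then $\hat h\in\mathcal G_{m,g}^{(j)}$ and
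$$
\mathbb E\,\mathcal J(\hat h)\le\sqrt{6K\,\mathcal J(g_{-j})}\;\Big(\inf_{h\in\mathcal G^{(j)}_{m,g}}\sqrt{\mathcal J(h)}+\sqrt\delta\Big).
$$

*Proof.* See Appendix D.1. ∎

Here $\mathcal J(g_{-j})\le1$, so neither the exponent nor the constant deteriorates with $m$.

### 5.2 Global suboptimality

Like the result of [14], Proposition 5.1 concerns one coordinate at a time. The next result explains this restriction.

**Proposition 5.2.** Let $X$ be uniform on $[-1,1]^d$ and let $u$ be the first coordinate function. There is an absolute constant $c>0$ such that, given a rational dictionary of polynomials of degree at most two, it is NP-hard to distinguish between the following cases.

(i) There are $g\in\mathcal G_2$ and a polynomial $f$ with $u=f\circ g$, so that $\mathcal J(g)=0$.

(ii) Every $g\in\mathcal G_2$ satisfies $\mathcal J(g)\ge c\,d^{-8}$.

*Proof.* See Appendix D.2. ∎

The loss of a given map can be estimated by sampling. Hence, unless $\mathrm{NP}\subset\mathrm{BPP}$, no guarantee of the form in Theorem 4.4 holds over all of $\mathcal G_2$, whatever the exponent $\beta>0$.

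## 6 Conclusion and perspectives

Reweighting the quadratic surrogate on a sequence of ellipsoids, then drawing a Gaussian feature, gives the suboptimality exponent $1/2$ for arbitrary laws and dictionaries. This is the best exponent available in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Three features suffice to compete linearly with the best single one.

Several questions remain. We do not know whether the factor $\sqrt K$ can be removed for polynomials under log-concave laws. Theorem 4.4 uses a chosen cubic dictionary and an elongated box, so better exponents may be possible for quadratic features, or for complete polynomial spaces on a cube. Our results concern $\mathcal J$ and do not address the Poincaré constants that link it to the reconstruction error. Finally, we have not tested the method numerically.

## Appendix A. Proof of Proposition 2.3

The feature $x_1^{\ell+1}$ has loss $a^2/(1+a^2)$, so $\mathcal J^*\le a^2$. For $g=G^T\Phi$ with $G=(G_1,G_2)$,
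$$
(1+a^2)\mathcal L_1(g)=\mathbb E\big[(aG_1X_1^\ell-G_2)^2\big],\qquad\|G\|_R^2=G_1^2\,\mathbb E[X_1^{2\ell}]+G_2^2 .
$$
Testing with $G=(1,0)$ shows that the smallest generalized eigenvalue $\lambda$ of these two forms lies in $[0,a^2]$. The second row of the eigenvalue equation is $(1-\lambda)G_2=aG_1/(\ell+1)$. Hence $g^*$ has $G_1\neq0$ and $G_2/G_1\ge a/(\ell+1)$.

On the event $X_1^\ell\le a/(\ell+1)$, the vector $\nabla g^*/G_1$ has polar angle in $[\pi/4,\pi/2]$. The unit vector $\nabla u$ has polar angle $\arctan a\in(0,\pi/12)$. The integrand of $\mathcal J(g^*)$ is therefore at least $\sin^2(\pi/6)=1/4$ on this event, whose probability is $(a/(\ell+1))^{1/\ell}\ge a^{1/\ell}/2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.2

**Lemma B.1.** Let $Z_1,Z_2,Z_3$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $C\ne0$. Let $e$ be a unit vector and let $\eta:=1-e^TCe/\operatorname{tr}C$. Then
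$$
\mathbb E\|\Pi^\perp_{Z_1}e\|^2\le\sqrt{3\eta},\qquad\mathbb E\|\Pi^\perp_{(Z_1,Z_2,Z_3)}e\|^2\le3\eta .
$$

*Proof.* After rotation and scaling, $C=\operatorname{diag}(c_i)$ with $\sum_ic_i=1$, so that $\eta=\sum_ie_i^2(1-c_i)$. For $n\in\{1,3\}$,
$$
\|\Pi^\perp_{(Z_1,\dots,Z_n)}e\|^2\le\min_{k\le n}\Big(1-\frac{\langle e,Z_k\rangle^2}{\|Z_k\|^2}\Big)\le1-\frac{\sum_{k\le n}\langle e,Z_k\rangle^2}{\sum_{k\le n}\|Z_k\|^2}.
$$
Changing the sign of one coordinate in all the $Z_k$ preserves their joint law. The cross terms on the right therefore have mean zero, and the expectation of the right-hand side is $\sum_ie_i^2b_i$ with
$$
b_i:=\mathbb E\Big[\frac{Y_i}{c_iV+Y_i}\Big],\qquad Y_i:=\frac1n\sum_{k\le n}\sum_{l\ne i}Z_{k,l}^2 .
$$
Here $V\sim\chi_n^2/n$ is independent of $Y_i$, and $\mathbb EY_i=1-c_i$. By concavity in $Y_i$,
$$
b_i\le\mathbb E\Big[\frac{1-c_i}{c_iV+1-c_i}\Big].
$$

For $n=3$ we have $\mathbb E[1/V]=3$. Convexity of $t\mapsto1/t$ gives $b_i\le(1-c_i)(3c_i+1-c_i)\le3(1-c_i)$, which proves the second inequality.

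For $n=1$ and $0<c_i<1$, bounding the Gaussian density by $(2\pi)^{-1/2}$ gives
$$
b_i\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{1-c_i}{c_it^2+1-c_i}\,dt=\sqrt{\frac{\pi(1-c_i)}{2c_i}} .
$$
Since also $b_i\le1$, we obtain
$$
b_i^2=c_ib_i^2+(1-c_i)b_i^2\le(\pi/2+1)(1-c_i)\le3(1-c_i).
$$
This bound is immediate for $c_i\in\{0,1\}$. Concavity of the square root then gives $\sum_ie_i^2b_i\le\sqrt{3\eta}$. ∎

To prove the proposition, take the $\hat G_i$ independent of $(v,B)$ and condition on $(v,B)$. The event $v=0$ contributes nothing. Otherwise, apply the lemma with $Z_i=B\hat G_i$, $C=BP^{-1}B^T$ and $e=v/\|v\|$. Then
$$
\|v\|^2\eta=\operatorname{tr}(AP^{-1}A^T)/\kappa_P,\qquad\text{so that}\qquad\mathbb E[\|v\|^2\eta]=\mathcal S(P).
$$
The second claim follows at once. The first follows from $\mathbb E[\|v\|^2\sqrt{3\eta}]\le\sqrt{3U\,\mathbb E[\|v\|^2\eta]}$. ∎

### B.2 Proof of Lemma 3.4

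(i) Let $\|G-G^\circ\|_R\le r$, $w=BG$ and $w_0=BG^\circ$. If $w_0=0$, then $\|\Pi_w^\perp v\|\le\|v\|=\|\Pi_{w_0}^\perp v\|$. Otherwise, decomposing $v$ along $w_0$ and its orthogonal complement gives
$$
\|\Pi_w^\perp v\|\le\|\Pi_{w_0}^\perp v\|+\|v\|\,\frac{\|\Pi_w^\perp w_0\|}{\|w_0\|}.
$$
Moreover $\|\Pi^\perp_ww_0\|\le\min\{\|w_0\|,\|w-w_0\|\}$, and $\|w-w_0\|^2\le r^2\kappa_R$ by (3.2). Minkowski's inequality gives the bound on $\bar J$. Dominated convergence gives the limit.

(ii) Here $\mathbb E\kappa_R=K$. We apply Hölder's inequality and use $t^p\le t$ on $[0,1]$. Splitting according to whether $\|BG^\circ\|^2<\alpha$, we obtain
$$
\omega_{G^\circ}(r)^p\le C_0\alpha^{1/k}+r^2K/\alpha .
$$
For $\alpha=(\delta^p/(2C_0))^k$ and $r=r_\delta$, both terms equal $\delta^p/2$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.3

Let $\mathcal J_N$ and $\omega_{N,G^\circ}$ be the empirical versions of $\mathcal J$ and $\omega_{G^\circ}$. Both are unbiased for fixed $G^\circ$. The empirical law satisfies Assumption 2.1 almost surely, with $U\le1$. We apply (4.1) to it with $r=r_\delta$, average over the sample using Jensen's inequality, and take the infimum over $g^\circ$. This gives
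$$
\mathbb E\,\mathcal J_N(\hat g_1)\le\sqrt{6K}\big(\sqrt{\mathcal J^*}+\sqrt\delta\big).
$$

It remains to prove that $\mathbb E\sup_{\mathcal G_1}|\mathcal J_N-\mathcal J|\le C\sqrt{K/N}$. We use two classical facts.

- A family of sets with $K$ real parameters, defined by a Boolean formula in $q$ polynomial equalities or inequalities of degree at most $D$, has VC dimension at most $2K\log_2(8eDq)$ [8, Theorem 2.2].
- On a class of VC dimension $V\ge1$, the expected supremum of the deviation between empirical and true probabilities is at most $C'\sqrt{V/N}$ [18, Theorem 8.3.23].

Fix $\theta\in(0,1)$. By (3.1), the inequality $\|\Pi^\perp_{BG}v\|^2>\theta$ holds exactly when
$$
\|AG\|^2>\theta\|BG\|^2\qquad\text{or}\qquad\big(\|BG\|^2=0\ \text{ and }\ \|v\|^2>\theta\big).
$$
These are three polynomial conditions of degree at most four in $(G,A,B,v)$. As $G$ varies, the corresponding events thus form a class of VC dimension at most $17K$. Integrating the deviation bound over $\theta\in(0,1)$ concludes the proof. ∎

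### C.2 A space of matrices

The *balanced signs problem* takes as input a family $\mathcal C$ of vectors in $\{0,1\}^n$, each with exactly four ones. It asks for $\xi\in\{\pm1\}^n$ such that $\gamma^T\xi=0$ for all $\gamma\in\mathcal C$.

This problem is NP-complete. Indeed, one-in-three satisfiability without negations is NP-complete [7, problem LO4]. Add one common new variable to all its clauses. Up to a global sign this variable equals $+1$, and a clause is then balanced exactly when one of its three original variables equals $+1$.

Define
$$
\mathcal W:=\{W\in\mathbb R^{n\times n}:\ W=W^T,\ W_{11}=\dots=W_{nn},\ W\gamma=0\ \text{ for all }\gamma\in\mathcal C\}.
$$
A rational basis of $\mathcal W$ can be computed in polynomial time. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Lemma C.1.** If $\xi$ is a solution, then $\xi\xi^T\in\mathcal W$. Conversely, if $W\in\mathcal W$ and $\sigma_2(W)<\sigma_1(W)/(4n)$, then the signs of the first column of $W$ form a solution.

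*Proof.* The first claim is clear. For the second, multiply $W$ by a nonzero scalar so that $W=ww^T+E$, where $\|w\|=1$, $Ww=w$, and $E$ has operator norm below $1/(4n)$. Then $\gamma^Tw=\gamma^TWw=0$ for $\gamma\in\mathcal C$.

The diagonal of $W$ is constant, so $|w_i^2-w_j^2|<1/(2n)$ for all $i,j$. As the $w_i^2$ have mean $1/n$, they lie in $(\frac1{2n},\frac3{2n})$. The ratio of any two $|w_i|$ is thus below $\sqrt3$. Four such entries can sum to zero only if exactly two are positive, so $\operatorname{sign}(w)$ is a solution.

Finally, $|w_iw_1|>1/(2n)>|E_{i1}|$. The first column of $W$ therefore has signs $\pm\operatorname{sign}(w)$. ∎

### C.3 Proof of Theorem 4.4

Take an instance of the balanced signs problem. We may assume that $\mathcal W\ne\{0\}$, since otherwise there is no solution. For $\tau\in(0,1)$, let $(x_0,y,z)$ be uniform on
$$
[\tau,2\tau]\times[-\tau^{-1},\tau^{-1}]^n\times\big(e_1+[-\tfrac1{2n},\tfrac1{2n}]^n\big).
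$$
Let $u=x_0$, and take as features the cubic forms $g_W=x_0\,y^TWz$ with $W\in\mathcal W$. Then $d=2n+1$ and $K\le n^2$. For $W\neq0$,
$$
\mathcal J(g_W)=\mathbb E\bigg[\frac{x_0^2(\|Wy\|^2+\|Wz\|^2)}{(y^TWz)^2+x_0^2(\|Wy\|^2+\|Wz\|^2)}\bigg].\tag{C.1}
$$

**A solution gives a loss of order $\tau^2$.** Let $W=\xi\xi^T$ for a solution $\xi$. Since $|\xi^Tz|\ge1/2$, the integrand in (C.1) is at most
$$
16n\tau^2+\min\{1,\,4n\tau^2/(\xi^Ty)^2\}.
$$
The variable $\xi^Ty$ is a sum of independent uniform variables with density $\tau/2$, so its density is at most $\tau/2$. Using $\int_{\mathbb R}\min\{1,\rho^2/t^2\}\,dt=4\rho$, we obtain
$$
\mathcal J^*\le16n\tau^2+4\sqrt n\,\tau^2\le20n\tau^2.\tag{C.2}
$$

**A matrix far from rank one gives a loss of order at least $\tau/n$.** Let $\sigma_1(W)=1$ and $\sigma_2(W)\ge1/(4n)$. Fix $z$ and write $Wz=\rho f$, with $\|f\|=1$ and $0\le\rho\le2$. In the plane spanned by two leading singular vectors of $W$, choose a unit vector $f'$ orthogonal to $f$. Then $\|Wy\|\ge|\langle f',y\rangle|/(4n)$ for all $y$. On the event
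$$
|\langle f,y\rangle|<\frac\tau{8n}\,|\langle f',y\rangle|,
$$
we have $|y^TWz|<x_0\|Wy\|$, so the integrand in (C.1) is at least $1/2$.

The vector $\sqrt3\,\tau\,(\langle f,y\rangle,\langle f',y\rangle)$ is isotropic and log-concave in $\mathbb R^2$. The density of such a vector is bounded below by an absolute positive constant on the centered disc of radius $1/9$ [12, Theorem 5.14]. The event above is a double cone of half-angle $\arctan(\tau/(8n))$. Hence there is an absolute constant $c>0$ such that, for nonzero $W\in\mathcal W$,
$$
\sigma_2(W)\ge\sigma_1(W)/(4n)\quad\Longrightarrow\quad\mathcal J(g_W)\ge c\,\tau/n .\tag{C.3}
$$

**Reduction.** Since $\mathcal J^*\le1$, we may assume that $\beta\le1$. Choose an integer $b$ with $b(2\beta-1)\ge4a+3$, and set $\tau=n^{-b}$ and $\varepsilon=\tau/n^2$. The input size and $1/\varepsilon$ are polynomial in $n$, and $dK\le n^4$.

Suppose that a solution exists. By (C.2), the algorithm returns $g_{\hat W}$ with
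$$
\mathbb E\,\mathcal J(g_{\hat W})\le20\,n^{4a+1}\tau^{2\beta}+\tau/n^2\le21\,\tau/n^2 .
$$
For $n\ge42/c$, Markov's inequality gives $\mathcal J(g_{\hat W})<c\tau/n$ with probability at least $1/2$. In that case, (C.3) and Lemma C.1 show that the signs of the first column of $\hat W$ form a solution.

We accept only after verifying that these signs form a solution, so we never accept an unsatisfiable instance. Instances with $n<42/c$ are solved by enumeration. The balanced signs problem is therefore in $\mathrm{RP}$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.1

For $F\in\mathbb R^K$, let $h^F$ be the map $g$ with its $j$-th component replaced by $F^T\Phi$. Orthogonalizing that component's gradient against $\nabla g_{-j}$ gives
$$
\mathcal J(h^F)=\mathbb E\|\Pi^\perp_{B_0F}v\|^2,\qquad\|B_0F\|^2=\det\big((\nabla h^F)^T\nabla h^F\big).\tag{D.1}
$$

The space $\mathcal Z$ contains the columns $G_i$ for $i\ne j$. Hence $Q\hat G_1$ is $R$-orthogonal to them, and $\hat h\in\mathcal G_{m,g}^{(j)}$. By the rank assumption, $B_0G_j\ne0$ almost surely, so $B\ne0$ almost surely. The matrix $\mathbb E[B^TB]$ is finite by (D.1), and positive definite by the choice of $Q$.

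Every $F$ can be written as $QF'$ plus an element of $\mathcal Z$, and then $\mathcal J(h^F)=J(F')$. If $F'=0$, this is the largest possible value of $J$. Thus $\inf_{F'\neq0}J(F')$ is at most the infimum of $\mathcal J$ over $\mathcal G_{m,g}^{(j)}$.

For $F'\ne0$, (D.1) shows that $\|BF'\|^2$ is a nonzero polynomial in $X$ of degree at most $2\ell m$. By Lemma 2.2, the hypothesis of Lemma 3.4(ii) holds with $k=2\ell m$ and $C_0=96\ell m$. Finally, $\|v\|\le1$, $U=\mathcal J(g_{-j})$, and $B$ has at most $K$ columns. Propositions 3.2 and 3.3 and Lemma 3.4 give the result. ∎

### D.2 Proof of Proposition 5.2

Take an instance of the balanced signs problem and the space $\mathcal W$ of Appendix C.2. On $[-1,1]^{n+1}$, with coordinates $(x_0,y)$, let $u=x_0$ and take the features
$$
g_{W,b}=\tfrac12y^TWy+b^Ty+W_{11}x_0,\qquad W\in\mathcal W,\quad b\in\mathbb R^n .
$$
If $\xi$ is a solution, then $g_1=\frac12(\xi^Ty)^2+x_0$ and $g_2=\xi^Ty$ are features, and $u=g_1-g_2^2/2$. Orthonormalizing this pair gives case (i).

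Assume now that there is no solution, and let $g=(g_{W_1,b_1},g_{W_2,b_2})$ have linearly independent components. Without changing the loss, we may assume that the matrices $M_i:=(W_i,b_i)\in\mathbb R^{n\times(n+1)}$ are orthonormal for the Frobenius product. Using the exterior product, set
$$
F(w):=M_1w\wedge M_2w,\qquad\phi:=\sup_{\|w\|=1}\|F(w)\| .
$$

**From $\mathcal J$ to $\phi$.** Let $\tilde y=(y,1)$. Then $\nabla_yg_i=M_i\tilde y$ and $\|\nabla g_i\|^2\le n+2$. Moreover,
$$
\|\Pi^\perp_{\nabla g}\nabla u\|\,\|\nabla g_1\wedge\nabla g_2\|=\|\nabla u\wedge\nabla g_1\wedge\nabla g_2\|=\|F(\tilde y)\| .
$$
Hence $\mathcal J(g)\ge(n+2)^{-2}\,\mathbb E\|F(\tilde y)\|^2$.

For a polynomial $q(y)=q_0+\sum_iq_iy_i+\sum_{i\le l}q_{il}y_iy_l$,
$$
\mathbb E\,q^2=\Big(q_0+\tfrac13\sum_iq_{ii}\Big)^2+\tfrac13\sum_iq_i^2+\tfrac19\sum_{i<l}q_{il}^2+\tfrac4{45}\sum_iq_{ii}^2 .
$$
The sum of its squared coefficients is therefore $O(n)\,\mathbb Eq^2$. By Cauchy–Schwarz, this sum bounds the square of the homogenized polynomial on the unit sphere. Applying this to each coordinate of $F$ yields, for an absolute constant $c_1>0$,
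$$
\mathcal J(g)\ge c_1n^{-3}\phi^2.\tag{D.2}
$$

**Lower bound on $\phi$.** Suppose first that both $W_i$ have Frobenius norm at most $1/2$. Then $\|b_i\|^2\ge3/4$ and $|b_1^Tb_2|\le1/4$, so $\phi^2\ge\|b_1\wedge b_2\|^2\ge1/2$.

Otherwise, say $\|W_1\|_F>1/2$. Let $\sigma_l$ be the singular values of $M_1$. By Lemma C.1,
$$
\sigma_2\ge\sigma_2(W_1)\ge\sigma_1(W_1)/(4n)\ge1/(8n^{3/2}).
$$
Choose orthonormal bases $(e_l)$ and $(f_i)$ with $M_1e_l=\sigma_lf_l$ for $l\le n$ and $M_1e_{n+1}=0$. Let $D=M_2-\lambda M_1$, with $\lambda$ chosen so that $D_{11}=0$ in these bases. Then $\|D\|_F\ge1$ and $F(w)=M_1w\wedge Dw$. By polarization,
$$
F_{kl}:=M_1e_k\wedge De_l+M_1e_l\wedge De_k\qquad\text{satisfies}\qquad\|F_{kl}\|\le2\phi .
$$

For $i\ge2$, the coefficient of $f_1\wedge f_i$ in $F_{1l}$ is $\sigma_1D_{il}$, doubled when $l=1$. This uses $D_{11}=0$ when $l=i$. For $l\ge2$, the coefficient of $f_2\wedge f_1$ in $F_{2l}$ is $\sigma_2D_{1l}$, doubled when $l=2$. Every entry of $D$ is thus at most $2\phi/\sigma_2$ in absolute value, and $1\le\|D\|_F\le2(n+1)\phi/\sigma_2$.

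In both cases, $\phi\ge c_2n^{-5/2}$ for an absolute constant $c_2>0$. Together with (D.2), this gives case (ii). ∎
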